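\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dtv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Cutoff for hypergraph independent sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that for large fixed $k$ the Glauber dynamics on the independent sets of an $n$-vertex $k$-uniform hypergraph of maximum degree $\Delta\le 2^{k/2}/40$ has total variation cutoff, with a window of $O(n)$ steps. For linear hypergraphs the same holds up to $\Delta=(1-o(1))2^k/(2k)$, which is asymptotically the uniqueness threshold of the tree. When $\Delta$ is below these bounds by a factor superpolynomial in $k$, the mixing time is $(\frac12+o_k(1))\,n\log n$. This sharpens the $O(n\log n)$ bound of Hermon, Sly and Zhang.
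\end{abstract}
\maketitle

\section{Introduction}

We study how the Glauber dynamics for a uniformly random independent set of a $k$-uniform hypergraph approaches equilibrium. The order of its mixing time is known for degrees within a constant factor of the hardness threshold. We show that in such a range the convergence is abrupt, and in a slightly smaller range we find the leading constant of the mixing time.

A set of vertices of a hypergraph is \emph{independent} if it contains no hyperedge. The hypergraph is \emph{linear} if distinct hyperedges have at most one common vertex. We write $n$ for the number of vertices and $\Delta$ for the maximum degree. Bordewich, Dyer and Karpinski~\cite{BDK} used path coupling to prove $O(n\log n)$ mixing for $\Delta\le k-2$. Hermon, Sly and Zhang~\cite[Theorem 1.1]{HSZ} extended this to $\Delta\le c2^{k/2}$, and to $\Delta\le c2^k/k^2$ for linear hypergraphs, with an absolute constant $c>0$. Their first bound has the best possible order, since approximate counting is NP-hard for $\Delta\ge5\cdot2^{k/2}$~\cite{BGGGS}. Their second is a factor of order $k$ below the tree uniqueness threshold $(1+o(1))2^k/(2k)$. For linear hypergraphs hardness is known when $\Delta>5\cdot 2^{k-1}$~\cite{QW}.

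Later work has produced other algorithms. Qiu, Wang and Zhang~\cite{QWZ} gave a perfect sampler for $\Delta\le c2^{k/2}/k$, and for $\Delta\le c2^k/k^2$ in the linear case. The recent counting and sampling local lemmas~\cite{LWYZZ,JMP,Ach} reach $\Delta\le c2^{k/2}/k$ for arbitrary $k$-CNF formulas. These results do not concern the Glauber dynamics.

Let $\tmix(\epsilon)$ be the number of steps the dynamics needs, from the worst initial state, to come within total variation distance $\epsilon$ of equilibrium, and let $\tmix=\tmix(1/4)$. A sequence of chains has \emph{cutoff} if $\tmix(\epsilon)/\tmix(1-\epsilon)\to1$ for every $\epsilon\in(0,1)$. Lubetzky and Sly proved cutoff for the high-temperature Ising model, first on lattices~\cite{LS13} and then on all bounded-degree graphs~\cite{LS17}. Yang and Sly~\cite{YS} recently treated the Potts model. Pedrotti and Salez derived cutoff from non-negative curvature~\cite{PS25}, with an application to the hard-core model on graphs at small fugacity, and from Poincar\'e inequalities along the trajectory of the chain~\cite{PS26}. The difficulty in the present model is that its interactions are weak only in typical configurations. A single vertex may block exponentially many (in $k$) others, so Dobrushin's condition fails badly.

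Our main result is cutoff with a window of order $n$. Throughout, $k$ is fixed and $n$ is large.

\begin{thm}\label{t:cutoff}
For every $\delta\in(0,1)$ and $k\ge k_0(\delta)$ there is $K=K(k,\delta)$ with the following property. Let $G$ be an $n$-vertex $k$-uniform hypergraph of maximum degree $\Delta$ that satisfies one of the following conditions:
\begin{enumerate}[1.]
\item $\Delta\le 2^{k/2}/40$.
\item $\Delta\le(1-\delta)2^k/(2k)$ and $G$ is linear.
\end{enumerate}
Put $\gamma=1/2$ in the first case and $\gamma=\delta/2$ in the second. Then for all $0<\epsilon\le1/4$,
\begin{gather}
\tmix(\epsilon)-\tmix(1-\epsilon)\le Kn\log(1/\epsilon),\label{e:window}\\
\tfrac12n\log n-Kn\le\tmix\le\gamma^{-1}n\log n+Kn.\label{e:order}
\end{gather}
In particular, the Glauber dynamics has cutoff along every sequence of such hypergraphs with $n\to\infty$.
\end{thm}

The bound \eqref{e:window} also holds for the mixing times from any one initial state. Without hyperedges the dynamics is the lazy walk on the hypercube, which has cutoff at $\frac12n\log n$ with a window of order $n$. Hence neither the order of the window nor the constant $\frac12$ can be improved. Our second result shows that this constant is asymptotically correct for \emph{every} hypergraph, once the degree is reduced by a large power of $k$.

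\begin{thm}\label{t:location}
For every $A\ge8$ and $k\ge k_0(A)$ there is $K=K(k,A)$ with the following property. If $\Delta\le2^{k/2}/k^{A}$, or if $G$ is linear and $\Delta\le2^k/k^{2A}$, then
\[
\tfrac12n\log n-Kn\le\tmix\le\Big(\frac12+\frac5A\Big)n\log n+Kn .
\]
\end{thm}

For example, if $\Delta\le2^{0.499k}$, or if $G$ is linear and $\Delta\le2^{0.999k}$, the cutoff occurs at $(\frac12+o_k(1))\,n\log n$. We have not optimized the constant $1/40$. Between the ranges of the two theorems we prove cutoff but locate it only as in \eqref{e:order}.

\subsection{Proof Outline}

We first show that the influence of one initial spin dies out exponentially fast under the grand coupling, simultaneously for all values of the other spins. For general hypergraphs (Section~\ref{s:general}) this is a shortened and quantitative form of the percolation argument of~\cite{HSZ}. The dominating product process, the preference for staying on one hyperedge and the three types of move all come from that paper, and our bookkeeping by sets of updates follows~\cite{QWZ}. For linear hypergraphs (Section~\ref{s:linear}) we shorten discrepancy paths by a different rule. It pays for an unrestricted shortcut only once in $k$ steps, which gains a factor of order $k$ in the degree.

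Section~\ref{s:cutoff} converts this estimate into cutoff. Given the updates of a long time interval, the final state depends only on a sparse set of initial spins, the \emph{update support} of~\cite{LS13}. We precede the interval by a bounded one whose updates are not revealed. A weighted Bakry--\'Emery computation (see~\cite{BGL} for this calculus) shows that a bounded function of the final state then has a gradient of bounded $\ell^2$ norm, concentrated near the support. Averaging over the support makes the gradient small, uniformly in $n$. This gives a variance bound along the whole trajectory which, in the spirit of~\cite{PS26}, controls the window.

A coupling of this kind cannot give the constant $\frac12$, since it must wait until every vertex has been updated. In Section~\ref{s:location} we leave unrevealed the updates in certain stretches of time during which a vertex interacts with nothing. A stretch of length $T$ is free of updates with probability $e^{-T}$, but it contracts relative entropy by $e^{-2T}$. The method of Evans and Schulman~\cite{ES} and of Polyanskiy and Wu~\cite{PW} turns this into a percolation that dies out almost twice as fast.

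\section{Preliminaries}

\subsection{Definition of model}

Let $G=(V,F)$, and regard each hyperedge $a\in F$ as a set of $k$ vertices. We may treat $\Delta$ as an upper bound on the degrees, so we assume $\Delta\ge1$. Two vertices are \emph{neighbours} if they lie in a common hyperedge, and $\dist$ is the resulting graph distance. The set $N[v]$ of $v$ and its neighbours has size at most $D\equiv k\Delta$. The letter $K$ denotes a constant that depends only on $k$, $\delta$ and $A$ and may change from line to line. We always assume that $k$ is large.

Let $\Omega\subseteq\{0,1\}^V$ be the family of independent sets and $\pi$ the uniform measure on it. Write $\sigma^v$ for $\sigma$ with the spin at $v$ flipped, and let $\MM(\sigma)=\{v:\sigma^v\in\Omega\}$. For $\sigma\in\Omega$ and $S\subseteq V$,
\begin{equation}\label{e:energy}
\pi(\eta:\ \eta=\sigma\text{ on }S)\ge2^{-D|S|}.
\end{equation}
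Indeed, any $\eta\in\Omega$ stays independent if we set it equal to $\sigma$ on $S$ and to $0$ on the other neighbours of $S$, and this map is at most $2^{D|S|}$-to-one.

An \emph{update} of $v$ carries a fair \emph{mark} in $\{0,1\}$. It is \emph{blocked} by $a\ni v$ if the mark is $1$ and all spins of $a\setminus\{v\}$ equal $1$. A blocked update leaves $v$ at $0$, and any other update sets $v$ to its mark. The Glauber dynamics $Q$ updates a uniformly chosen vertex at each step. Let
\[
t_\sigma(\epsilon)=\min\{m:\dtv{Q^m(\sigma,\cdot)-\pi}\le\epsilon\},\qquad\tmix(\epsilon)=\max_\sigma t_\sigma(\epsilon).
\]
In continuous time each vertex is updated at rate $1$. The generator and semigroup are
\[
\LL f(\sigma)=\frac12\sum_{v\in\MM(\sigma)}\big(f(\sigma^v)-f(\sigma)\big),\qquad P_t=e^{t\LL},
\]
so that $Q=I+\LL/n$. Put $d_\sigma(t)=\dtv{P_t(\sigma,\cdot)-\pi}$. The next lemma passes to discrete time without losing a constant factor (compare~\cite{CSC}).

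\begin{lem}\label{l:discrete}
There is an absolute constant $C_0\ge1$ such that the following hold.
\begin{enumerate}[(a)]
\item If $-\LL$ has spectral gap at least $\gamma$ and $d_\sigma(t)\le\epsilon/(2C_0)$, then
\[t_\sigma(\epsilon)\le nt+\gamma^{-1}n\log(C_0/\epsilon)+2.\]
\item If $h$ has variance at most $\beta$ under both $P_{m/n}(\sigma,\cdot)$ and $\pi$, and its two means differ by at least $x$, then $\dtv{Q^m(\sigma,\cdot)-\pi}\ge1-8C_0\beta/x^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The kernels $Q^m$ and $P_{m/n}$ make, respectively, $\mathrm{Bin}(m,1/2)$ and $\mathrm{Pois}(m/2)$ steps of the stochastic matrix $I+2\LL/n$. The ratio of these two laws at $j$ is
$\P(\mathrm{Pois}(m/2)=m-j)/\P(\mathrm{Pois}(m)=m)$,
which is at most an absolute constant $C_0$ by Stirling's formula. Hence $Q^m(\sigma,\cdot)\le C_0P_{m/n}(\sigma,\cdot)$. Part (b) follows from Chebyshev's inequality, applied at the midpoint of the two means.

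For (a) take $m=\lceil nt\rceil$. Then $Q^m(\sigma,\cdot)$ is the sum of a measure bounded by $C_0\pi$ and a measure of mass at most $C_0d_\sigma(t)\le\epsilon/2$. The nontrivial eigenvalues of $Q$ lie in $[0,1-\gamma/n]$. After $j$ further steps the distance to $\pi$ is therefore at most $\frac12C_0e^{-\gamma j/n}+\epsilon/2$.
\end{proof}

\subsection{Update sequence and grand coupling}

Applying the updates of $(0,t]$ to every initial state defines a random map $\Phi_t:\Omega\to\Omega$. The \emph{free process} $(Y_{s,t})_{t\ge s}$ starts from all ones at time $s$ and sets each updated vertex to its mark. If $Y_{s,t}(v)=0$, then the last update of $v$ had mark $0$. Thus
\begin{equation}\label{e:dominate}
\Phi_t(\sigma)\le Y_{s,t}\qquad\text{for all }\sigma\in\Omega\text{ and }0\le s\le t.
\end{equation}
The set of vertices that the initial spin at $u$ can affect is
\[
\CC_t(u)=\{v:\ \Phi_t(\sigma)(v)\ne\Phi_t(\sigma^u)(v)\text{ for some }\sigma\text{ with }\sigma,\sigma^u\in\Omega\}.
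\]

\begin{ppn}\label{p:decay}
Under the hypotheses of Theorem~\ref{t:cutoff}, $\E|\CC_t(u)|\le Ke^{-\gamma t}$ for all $u$ and $t$.
\end{ppn}

This is proved in Sections~\ref{s:general} and~\ref{s:linear}. Since $\Omega$ is connected under flips, $\Phi_t$ is constant when every $\CC_t(u)$ is empty. The proposition therefore gives
\begin{equation}\label{e:couple}
\max_\sigma d_\sigma(t)\le Kne^{-\gamma t}.
\end{equation}
Letting $t\to\infty$ shows that the spectral gap of $-\LL$ is at least $\gamma$.

We compute first moments by the Mecke formula~\cite[Chapter 4]{LP}. It states that an expected sum over tuples of distinct updates is obtained by summing over their vertices, integrating over their times, and inserting them, with fresh marks, into the update sequence.

\subsection{Discrepancy paths and chains}

Put
\[
p=\tfrac12(1+k^{-2}),\qquad\theta=(2p)^k=1+O(1/k).
\]
We describe the free process by \emph{tokens}. Each vertex starts with a token. Each update destroys the token of its vertex and creates a new one whose value is the mark. The initial tokens have independent values, independent of the updates, and each equals $1$ with probability at most $p$.

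\begin{dfn}
A \emph{check} is a triple $x=(v,a,t)$ such that $v\in a\in F$ and $v$ is updated at time $t$. Its \emph{tip} is the token created by this update. We write $U(x)$ for the set of the $k$ tokens on $a$ just after the update, and call $x$ \emph{active} if they all have value $1$.

Fix a vertex $u$ and call its initial token the \emph{root}. A \emph{path} is a sequence $x_1,\dots,x_N$ of active checks with increasing times such that $U(x_1)$ contains the root and $U(x_{i+1})$ contains the tip of $x_i$. It \emph{ends} at the tip of $x_N$, or at the root if $N=0$. Let $R_t(u)$ be the set of vertices whose token at time $t$ is the end of a path.
\end{dfn}

\begin{lem}\label{l:reduce}
Suppose that $\E|R_t(u)|\le Ke^{-\gamma t}$ for all $u$, all $t$ and all initial laws as above. Then the conclusion of Proposition~\ref{p:decay} holds.
\end{lem}

\begin{proof}
Let two copies start from $\sigma$ and $\sigma^u$ and differ at $v$ at some time. If $v$ has been updated, its last update was blocked in exactly one copy, say by $a$ at time $t'$. Then $Y_{0,t'}\equiv1$ on $a$ by \eqref{e:dominate}, and the copies differ at time $t'$ at another vertex of $a$. Repeating this back to time $0$, where the copies differ only at $u$, gives a path for the process $Y_{0,\cdot}$.

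Cut this path at time $s_0=2\log k$. The first part is a walk $u=v_0,v_1,\dots,v_j$ through neighbours, with $v_1,\dots,v_j$ updated at increasing times in $(0,s_0]$. The second part is a path rooted at the token of $v_j$ at time $s_0$. We sum over the first part by the Mecke formula. With the $j$ updates inserted, the spins of $Y_{0,s_0}$ are still independent, and each equals $1$ with probability at most $(1+e^{-s_0})/2=p$. Hence
\[
\E|\CC_{s_0+t}(u)|\le\sum_{j\ge0}\frac{(Ds_0)^j}{j!}\,Ke^{-\gamma t}.
\]
The same count gives $\E|\CC_t(u)|\le e^{Ds_0}$ for $t\le s_0$.
\end{proof}

Paths can reuse tokens many times, so we shorten them before counting. A \emph{chain} is a sequence of checks $y_1,\dots,y_M$ at times $0=t_0<t_1<\dots<t_M$. We let $U(y_0)$ consist of the root, which we regard as the tip of $y_0$. A token of $U(y_\ell)$ is \emph{old} if it lies in $U(y_j)$ for some $j<\ell$. Writing $O_\ell$ for the set of old tokens of $y_\ell$, we give $y_\ell$ the \emph{weight}
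\[
\theta\,2^{|O_\ell|-k}\,e^{\gamma(t_\ell-t_{\ell-1})}.
\]
The weight of a chain, or of a part of it, is the product of the weights of its checks.

\begin{lem}\label{l:chains}
Let $\cA$ be a family of chains, membership in which depends only on the times and vertices of the updates up to the last time of the chain. Suppose that the end of every path is the last tip of a chain in $\cA$ made of active checks. Then $e^{\gamma t}\,\E|R_t(u)|$ is at most the expected total weight of $\cA$.
\end{lem}

\begin{proof}
Given the times and vertices of all updates, the checks of a chain are all active with probability at most $\prod_\ell p^{k-|O_\ell|}\le\prod_\ell\theta2^{|O_\ell|-k}$. If $t_M\le t$, the last tip survives to time $t$ with probability $e^{-(t-t_M)}\le e^{-\gamma t}e^{\gamma t_M}$, independently of the past. Now sum over $\cA$.
\end{proof}

Our families are built by successive extensions, and the updates after the current time are independent of the chain so far. By the Mecke formula, bounds on the expected total weight of an extension that hold for every past can therefore be multiplied.

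Two integrals will recur. Let $S$ be the subset of $m$ given vertices that receive no update in a time interval of length $\tau$. Then $\E[2^{|S|};S\ne\varnothing]=(1+e^{-\tau})^m-(1-e^{-\tau})^m$. For $\gamma\le1/2$ and $j\ge1$ we have $j-\gamma\ge(j+1)/4$ and $j+1-\gamma\ge(j+2)/2$, so
\begin{align}
I_m&\equiv\int_0^\infty e^{\gamma\tau}\E[2^{|S|};S\ne\varnothing]\,d\tau
=\sum_{j\text{ odd}}\binom mj\frac2{j-\gamma}\le\frac{8\cdot2^m}{m+1},\label{e:I}\\
I'_m&\equiv\int_0^\infty e^{\gamma\tau}(1-e^{-\tau})\E[2^{|S|};S\ne\varnothing]\,d\tau\notag\\
&=\sum_{j\text{ odd}}\binom mj\frac2{(j-\gamma)(j+1-\gamma)}\le\frac{32\cdot2^m}{(m+1)(m+2)}.\label{e:J}
\end{align}

\section{General hypergraphs}\label{s:general}

In this section we prove Proposition~\ref{p:decay} when $\Delta\le2^{k/2}/40$ and $\gamma=1/2$.

\subsection{Shortening a path}

Let $x_1,\dots,x_N$ be a path. Let $z_i$ be the tip of $x_i$ and $z_0$ the root. We construct checks $y_\ell=(v_\ell,a_\ell,t_\ell)$ as follows. Suppose that $y_\ell$ has tip $z_i$ with $i<N$. Take the largest $i'$ for which some active check with tip $z_{i'}$ shares a token with $y_\ell$. The check $x_{i+1}$ shows that $i'>i$. Let $y_{\ell+1}$ be such a check, chosen on the hyperedge $a_\ell$ if possible. The construction stops at the tip $z_N$, and it has three properties.
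\begin{enumerate}[(a)]
\item Consecutive checks share a token.
\item $U(y_\ell)\cap U(y_{\ell'})=\varnothing$ whenever $\ell'\ge\ell+2$.
\item If $\ell\ge1$, $a_{\ell+1}\ne a_\ell$ and $v_{\ell+1}\in a_\ell$, then some vertex of $a_\ell\setminus a_{\ell+1}$ is updated in $(t_\ell,t_{\ell+1})$.
\end{enumerate}
Property (b) follows from the maximality of $i'$. If (c) failed, the check $(v_{\ell+1},a_\ell,t_{\ell+1})$ would be active and would share a token with $y_\ell$, so it would have been chosen.

A \emph{step} appends to a chain a check that shares a token with the previous check and has no other old token. For a chain whose last check is on $a$ at time $t$ we allow three types of \emph{move}.
\begin{enumerate}[I.]
\item A step to a hyperedge $b$ with $|a\cap b|\le2k/5$.
\item Two steps, to $b$ and then to $b'$, where $|a\cap b|>2k/5$, $a\cap b'=\varnothing$, and the first step satisfies (c).
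\item One check with no old token, at a time $t'>t$, on a hyperedge $b'$ that meets $a$. We require distinct vertices $w\in a$ and $w'\in b'$ and a time $s\in(t,t')$ such that $w$ is not updated in $(t,s]$ and $w'$ is not updated in $(s,t')$.
\end{enumerate}
Let $\cA$ consist of the empty chain and of the chains formed by one step, then any number of moves, then at most one more step.

Read the sequence $(y_\ell)$ from $y_1$ onwards. Suppose we are at $y_\ell$ and at least two checks remain. If $|a_\ell\cap a_{\ell+1}|\le2k/5$, then $y_{\ell+1}$ is a move of type I. Otherwise, if $a_\ell\cap a_{\ell+2}=\varnothing$, the next two checks form a move of type II. In the remaining case we delete $y_{\ell+1}$, and $y_{\ell+2}$ is a move of type III. Here $s=t_{\ell+1}$, and $w,w'$ carry tokens that $y_{\ell+1}$ shares with $y_\ell$ and $y_{\ell+2}$ respectively; they are distinct by (b). The last check is never deleted, so $\cA$ satisfies the hypothesis of Lemma~\ref{l:chains}.

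\subsection{The weight of a move}

Consider the steps from $a$ to a given $b$, and let $m=|a\cap b|\ge1$. The old tokens sit on those vertices of $a\cap b$, other than the updated vertex, that receive no update in between. By \eqref{e:I} these steps have expected total weight at most
\begin{equation}\label{e:step}
\theta2^{-k}\big[(k-m)I_m+mI_{m-1}\big]\le\frac{8\theta k\,2^{m-k}}{m+1}.
\end{equation}
Suppose that $b\ne a$ and (c) is imposed. When the updated vertex lies in $a$, a step of duration $\tau$ gains an independent factor of at most $(k-m)(1-e^{-\tau})$. By \eqref{e:J} the bound improves to
\begin{equation}\label{e:stepc}
\theta2^{-k}(k-m)\big[I_m+mI'_{m-1}\big]\le\frac{24\theta(k-m)2^{m-k}}{m+1}.
\end{equation}

\emph{Type I.} At most $k\Delta$ hyperedges meet $a$. By \eqref{e:step} the expected total weight is at most $4\theta k^2\Delta2^{-3k/5}$, which tends to $0$ as $k\to\infty$.

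\emph{Type II.} Fix $b$, which differs from $a$, and put $r=k-m\ge1$. The overlaps $m'=|b\cap b'|$ lie inside $b\setminus a$. So each is at most $r$, and their sum over $b'$ is at most $r\Delta$. Moreover
\[
\max_{1\le j\le r}\frac{2^j}{j(j+1)}\le\frac98\cdot\frac{2^r}{r^2},
\]
because the maximum equals $1$ for $r\le4$ and is attained at $j=r$ for $r\ge5$. By \eqref{e:step} the second step has expected total weight at most $9\theta k\Delta2^{r-k}/r$. Its product with \eqref{e:stepc} is $216\,\theta^2k\Delta2^{-k}/(m+1)$. At most $5\Delta/2$ hyperedges $b$ have $m>2k/5$, so the total is at most
\[
216\cdot\tfrac{25}4\,\theta^2\Delta^22^{-k}\le\tfrac{27}{32}\,\theta^2 .
\]

\emph{Type III.} For given $w,w'$ and $\tau=t'-t$, the requirement says that two independent exponential times have sum at least $\tau$. This has probability $(1+\tau)e^{-\tau}$. There are at most $k\Delta$ choices of $b'$, $k$ choices of the updated vertex and $k^2$ choices of $(w,w')$. The total is at most
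\[
\theta2^{-k}k^4\Delta\int_0^\infty(1+\tau)e^{-\tau/2}\,d\tau=6\theta k^4\Delta2^{-k},
\]
which also tends to $0$.

For large $k$ one move therefore has expected total weight at most $0.9$. The first and last steps contribute at most $K$ each. Summing a geometric series bounds the expected total weight of $\cA$ by $K$, and Lemmas~\ref{l:chains} and~\ref{l:reduce} complete the proof.\qed

\section{Linear hypergraphs}\label{s:linear}

We now prove Proposition~\ref{p:decay} for linear $G$ with $\Delta\le(1-\delta)2^{k-1}/k$ and $\gamma=\delta/2$. A path leaves a check through its tip, whereas a shortcut may leave through any of its $k$ tokens. To avoid paying this factor at every step, we usually accept only shortcuts that use two tokens.

\subsection{Shortening in rounds}

Given a path $x_1,\dots,x_N$, we select a subsequence $y_1,y_2,\dots$ and group it into \emph{rounds} of $k$ consecutive checks. Let $T_\ell$ be the union of the sets $U(y_j)$ over the indices $j\le\ell$ in the round of $\ell$, and let $T_0=U(y_0)$. Until $x_N$ has been selected, we let $y_{\ell+1}$ be the last check of the path that
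\begin{itemize}
\item contains a token of $T_\ell$, if $k$ divides $\ell$;
\item contains the tip of $y_\ell$ or at least two tokens of $T_\ell$, if $k$ does not divide $\ell$.
\end{itemize}
The successor of $y_\ell$ on the path always qualifies, so the selection advances and ends at $x_N$. No check after $y_{\ell+1}$ qualifies. This gives the following properties for $\ell\ge1$.
\begin{enumerate}[(a)]
\item $\varnothing\ne O_{\ell+1}\subseteq T_\ell$, and at most one token of $O_{\ell+1}$ lies in $\bigcup_{j<\ell}U(y_j)$.
\item If $k$ does not divide $\ell$ and $|O_{\ell+1}|=1$, then the old token is the tip of $y_\ell$.
\item $U(y_{\ell+1})$ contains at most one token of $O_\ell$, and contains none if $|O_\ell|=1$.
\end{enumerate}
For the last assertion, note that a later check containing all of $O_\ell$ would have been selected instead of $y_\ell$. Let $\cA$ consist of the empty chain and of the chains that satisfy (a)--(c) and whose first check contains the root. Lemma~\ref{l:chains} applies to $\cA$.

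\subsection{The weight of a round}

Fix $\ell\ge1$ and the past up to $y_\ell$. Let $a$ and $b$ be the hyperedges of $y_\ell$ and $y_{\ell+1}$.

Suppose first that $b=a$. An old token of $y_{\ell+1}$ was then present on $a$ at time $t_\ell$, so $O_{\ell+1}\subseteq U(y_\ell)$. Choose two tokens of $O_\ell$, or one if there is only one. By (c), one of them is destroyed by time $t_{\ell+1}$, either by the update at $t_{\ell+1}$ or by an earlier one. By \eqref{e:I} and \eqref{e:J}, the expected total weight of these extensions is at most
\begin{equation}\label{e:same}
2\theta2^{-k}\big[I_{k-1}+(k-1)I'_{k-2}\big]\le24\theta/k.
\end{equation}

Suppose next that $b\ne a$. By linearity $y_{\ell+1}$ shares at most one token with $y_\ell$, so $|O_{\ell+1}|\le2$ by (a). A specified old token must survive from $t_\ell$ to $t_{\ell+1}$, so the time integral is at most $\int_0^\infty e^{(\gamma-1)\tau}d\tau=1/(1-\gamma)\le2$. There are three cases.

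\begin{enumerate}[1.]
\item \emph{$k$ does not divide $\ell$ and $|O_{\ell+1}|=1$.} By (b) there are at most $\Delta$ choices of $b$, and there are $k-1$ choices of the updated vertex. The expected total weight is at most
\[
\frac{\theta\Delta(k-1)2^{1-k}}{1-\gamma}\le\theta\,\frac{1-\delta}{1-\delta/2}\le\theta(1-\delta/2).
\]
\item \emph{$k$ does not divide $\ell$ and $|O_{\ell+1}|=2$.} The two old tokens sit on distinct vertices, so they determine $b$. Since $|T_\ell|\le k^2$, the total is at most $k^4\cdot k\cdot2\theta2^{2-k}$.
\item \emph{$k$ divides $\ell$.} Choose an old token, then $b$, then the updated vertex. The total is at most $k^2\cdot\Delta\cdot k\cdot2\theta2^{2-k}\le4\theta k^2$. This also bounds the choice of $y_1$.
\end{enumerate}

Adding \eqref{e:same}, we find that for large $k$ an extension has expected total weight at most $5k^2$ when $k$ divides $\ell$, and at most $1-\delta/3$ otherwise. A complete round thus has expected total weight at most $5k^2(1-\delta/3)^{k-1}\le1/2$. The expected total weight of $\cA$ is at most $K$, and Lemmas~\ref{l:chains} and~\ref{l:reduce} finish the proof of Proposition~\ref{p:decay}.\qed

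\section{From coupling to cutoff}\label{s:cutoff}

In this section the degree hypotheses are used only through Proposition~\ref{p:decay} and the bound $|N[v]|\le D$.

\subsection{Gradient estimates}

For $f:\Omega\to\mathbb R$ let $\nabla_vf(\sigma)=f(\sigma^v)-f(\sigma)$ if $v\in\MM(\sigma)$, and $\nabla_vf(\sigma)=0$ otherwise. Put $\Gamma_vf=(\nabla_vf)^2$ and $\Gamma f=\sum_v\Gamma_vf$. Write $\Var_{\sigma,t}$ for the variance under $P_t(\sigma,\cdot)$. Since $\LL(f^2)-2f\LL f=\frac12\Gamma f$, differentiating $P_{t-s}[(P_sf)^2]$ in $s$ gives
\begin{equation}\label{e:var}
\Var_{\sigma,t}(f)=\frac12\int_0^tP_{t-s}\Gamma(P_sf)(\sigma)\,ds .
\end{equation}

\begin{lem}\label{l:harnack}
If $t\ge1$ and $\eta(v)=1$, then $P_t(\sigma,\eta)\le3e^{D/2}P_t(\sigma,\eta^v)$.
\end{lem}

\begin{proof}
By the Markov property we may take $t=1$. A trajectory $(X_s)_{s\le1}$ with $N$ flips has density $2^{-N}\exp(-\frac12\int_0^1|\MM(X_s)|\,ds)$ with respect to its flip times. Setting the spin of $v$ to $0$ during a final time interval keeps the trajectory in $\Omega$ and changes $|\MM(X_s)|$ by at most $D$.

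Take a trajectory from $\sigma$ to $\eta$. If $v$ never flips, insert a flip of $v$ at any time in $(0,1)$. This shows that such trajectories have total probability at most $2e^{D/2}P_1(\sigma,\eta^v)$. Otherwise delete the last flip of $v$. The original trajectory is determined by its image and the deleted time, so these trajectories have total probability at most $\frac12e^{D/2}P_1(\sigma,\eta^v)$.
\end{proof}

\begin{lem}\label{l:commute}
Let $f_s=P_sf$. Then
\begin{enumerate}[(a)]
\item $\Gamma(P_1f)\le e^{D^2}P_1\Gamma f$.
\item For each $\sigma$, the functions $\mathcal E_v(s)=P_{2-s}\Gamma_vf_s(\sigma)$ satisfy $\mathcal E_v'\le K\sum_{u\in N[v]}\mathcal E_u$ on $[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Define
\[
J_{u,v}(\eta)=\Gamma_uf_s(\eta^v)\,\mathbf 1\{v\in\MM(\eta),\ u\in\MM(\eta^v)\setminus\MM(\eta)\}.
\]
It vanishes unless $u$ is a neighbour of $v$ and $\eta(v)=1$, since only the removal of a neighbour can free $u$. We claim that
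\begin{equation}\label{e:bochner}
(\partial_s-\LL)\Gamma_vf_s\le D\sum_{u\in N[v]}\Gamma_uf_s+\frac12\sum_u(J_{u,v}-J_{v,u}).
\end{equation}
If $v\notin\MM(\eta)$, the left side at $\eta$ equals $-\frac12\sum_uJ_{v,u}(\eta)$, and the claim holds.

Let $v\in\MM(\eta)$, so that $J_{v,u}(\eta)=0$, and put $g=\nabla_vf_s(\eta)$. The left side at $\eta$ is
\[
\sum_ug\big(\nabla_uf_s(\eta^v)-\nabla_uf_s(\eta)\big)-\frac12\sum_{u\in\MM(\eta)}\big(\Gamma_vf_s(\eta^u)-g^2\big).
\]
The vertex $u=v$ contributes $-2g^2$. Any other $u\in\MM(\eta)\cap\MM(\eta^v)$ contributes $-\frac12(\nabla_vf_s(\eta^u)-g)^2$. If $u\in\MM(\eta)\setminus\MM(\eta^v)$, then $\Gamma_vf_s(\eta^u)=0$, and the contribution is
\[
\tfrac12g^2-g\nabla_uf_s(\eta)\le g^2+\tfrac12\Gamma_uf_s(\eta).
\]
If $u\in\MM(\eta^v)\setminus\MM(\eta)$, the contribution is $g\nabla_uf_s(\eta^v)\le\frac12g^2+\frac12J_{u,v}(\eta)$. In the last two cases $u$ is a neighbour of $v$. This proves \eqref{e:bochner}.

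When \eqref{e:bochner} is summed over $v$, the terms $J$ cancel and we obtain $(\partial_s-\LL)\Gamma f_s\le D^2\Gamma f_s$. Gr\"onwall's inequality for $P_{1-s}\Gamma f_s$ gives (a). For (b), apply $P_{2-s}$ to \eqref{e:bochner} and discard the terms $J_{v,u}$. Since $2-s\ge1$, Lemma~\ref{l:harnack} gives $P_{2-s}J_{u,v}(\sigma)\le3e^{D/2}\mathcal E_u(s)$.
\end{proof}

\subsection{Sparse supports}

The next lemma shows that smoothing a function of the spins in $\Lambda$ produces a gradient concentrated near $\Lambda$. Its constant does not depend on the size or shape of $\Lambda$.

\begin{lem}\label{l:local}
Suppose that $\nabla_v\varphi\equiv0$ for all $v\notin\Lambda$, and let $\rho_v=(2D)^{-\dist(v,\Lambda)}$. Then $\nabla_vP_1\varphi\equiv0$ whenever $\rho_v=0$, and
\[
\sum_{v:\rho_v>0}\rho_v^{-1}\,P_1\Gamma_v(P_1\varphi)(\sigma)\le K\Var_{\sigma,2}(\varphi)\qquad\text{for all }\sigma\in\Omega.
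\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{l:commute}(b) with $f=\varphi$. We have $\mathcal E_v(0)=0$ for $v\notin\Lambda$, and by \eqref{e:var},
\begin{equation}\label{e:source}
\sum_v\int_0^1\mathcal E_v(s)\,ds\le2\Var_{\sigma,2}(\varphi).
\end{equation}
The vertices with $\rho_v=0$ form a union of connected components that avoids $\Lambda$. Gr\"onwall's inequality gives $\mathcal E_v(1)=0$ for them. As all entries of $P_1$ are positive, the first assertion follows.

For the other vertices put $\omega_v(s)=s$ if $v\in\Lambda$ and $\omega_v(s)=\rho_v^{-1}$ if $v\notin\Lambda$. Let $\Psi(s)=\sum_v\omega_v(s)\mathcal E_v(s)$, so that $\Psi(0)=0$. For $v\in N[u]$ we have $\omega_v\le2D\omega_u$ if $u\notin\Lambda$, and $\omega_v\le2D$ if $u\in\Lambda$. Hence
\[
\Psi'(s)\le K\Psi(s)+K\sum_{u\in\Lambda}\mathcal E_u(s).
\]
By Gr\"onwall's inequality and \eqref{e:source}, $\Psi(1)\le K\Var_{\sigma,2}(\varphi)$.
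\end{proof}

\begin{ppn}\label{p:gradient}
Under the hypotheses of Theorem~\ref{t:cutoff}, for all $f$, all $\sigma$ and all $t\ge2$,
\[
\Gamma(P_tf)(\sigma)\le Ke^{-\gamma t}\Var_{\sigma,t}(f).
\]
\end{ppn}

\begin{proof}
Consider the random function $\varphi=f\circ\Phi_{t-2}$ and the random set $\Lambda=\{u:\CC_{t-2}(u)\ne\varnothing\}$. They satisfy the hypothesis of Lemma~\ref{l:local}, and $P_{t-1}f=\E[P_1\varphi]$. At most $D^j$ vertices lie at distance $j$ from $v$, so Proposition~\ref{p:decay} gives
\[
\E\rho_v\le\sum_u(2D)^{-\dist(u,v)}\,\P(u\in\Lambda)\le Ke^{-\gamma t}.
\]
By the Cauchy--Schwarz inequality, at every point of $\Omega$,
\[
\Gamma_v(P_{t-1}f)=\big(\E\nabla_vP_1\varphi\big)^2\le\E[\rho_v]\;\E\big[\rho_v^{-1}\Gamma_v(P_1\varphi);\ \rho_v>0\big].
\]
Sum over $v$, apply $P_1$ and use Lemma~\ref{l:local}. This yields
\[
P_1\Gamma(P_{t-1}f)(\sigma)\le Ke^{-\gamma t}\,\E\Var_{\sigma,2}(\varphi)\le Ke^{-\gamma t}\Var_{\sigma,t}(f).
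\]
The last step is the law of total variance, where we condition on the updates in $(2,t]$. Lemma~\ref{l:commute}(a) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:cutoff}}

\emph{The window.} Let $S\subseteq\Omega$, $w\ge2$ and $h=P_w\mathbf 1_S$. By \eqref{e:var} and Proposition~\ref{p:gradient},
\begin{equation}\label{e:concentrate}
\Var_{\sigma,t}(h)\le K\int_0^te^{-\gamma(w+s)}\,ds\le Ke^{-\gamma w}\qquad\text{for all }\sigma\text{ and }t.
\end{equation}
Letting $t\to\infty$ gives the same bound under $\pi$.

Fix $\sigma$, put $\epsilon'=\epsilon/(2C_0)$, and let $t_*$ be the first time at which $d_\sigma\le\epsilon'$. Lemma~\ref{l:discrete}(a) gives
\[
t_\sigma(\epsilon)\le nt_*+Kn\log(1/\epsilon).
\]
Suppose that $t_*>w$ and let $m=\lfloor n(t_*-w)\rfloor$. Then $d_\sigma(m/n+w)\ge\epsilon'$. So for a suitable $S$, the means of $h$ under $P_{m/n}(\sigma,\cdot)$ and $\pi$ differ by at least $\epsilon'$. By Lemma~\ref{l:discrete}(b) and \eqref{e:concentrate},
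\[
\dtv{Q^m(\sigma,\cdot)-\pi}\ge1-K\epsilon^{-2}e^{-\gamma w}.
\]
This exceeds $1-\epsilon$ when $w$ is a large enough constant multiple of $\log(1/\epsilon)$. Hence $t_\sigma(1-\epsilon)\ge n(t_*-w)$, which also holds trivially when $t_*\le w$. We conclude that
\[
t_\sigma(\epsilon)\le t_\sigma(1-\epsilon)+Kn\log(1/\epsilon).
\]
Maximizing over $\sigma$ proves \eqref{e:window}.

\emph{The order of the mixing time.} The upper bound in \eqref{e:order} follows from \eqref{e:couple} and Lemma~\ref{l:discrete}(a). For the lower bound we use convexity of autocorrelations, as do Hayes and Sinclair~\cite{HS}. Let $\mu_v=\pi(\eta(v)=1)$ and $g_v(\eta)=\eta(v)-\mu_v$. We have $2^{-D}\le\mu_v\le1/2$, by \eqref{e:energy} and because subsets of independent sets are independent. Therefore
\[
\langle g_v,-\LL g_v\rangle_\pi=\mu_v/2\le\mu_v(1-\mu_v)=\langle g_v,g_v\rangle_\pi.
\]
Jensen's inequality for the spectral measure of $g_v$ gives $\langle g_v,P_tg_v\rangle_\pi\ge2^{-D-1}e^{-t}$. Summing over $v$, we find for each $t$ a state $\sigma$ for which the function $h=\sum_vg_v(\sigma)g_v$ satisfies
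\[
P_th(\sigma)\ge2^{-D-1}ne^{-t},\qquad\pi(h)=0.
\]
This function is $1$-Lipschitz for the Hamming distance, so $|\nabla_uP_sh|\le\E|\CC_s(u)|\le Ke^{-\gamma s}$. By \eqref{e:var} its variance is at most $Kn$ under both $P_t(\sigma,\cdot)$ and $\pi$. Lemma~\ref{l:discrete}(b) with $t=m/n$ gives $\dtv{Q^m(\sigma,\cdot)-\pi}\ge1-Ke^{2m/n}/n$. Hence $\tmix\ge\frac12n\log n-Kn$.\qed

\section{The location of the cutoff}\label{s:location}

We now prove Theorem~\ref{t:location}. For large $k$ its hypotheses imply those of Theorem~\ref{t:cutoff} with $\delta=1/2$, so only the upper bound remains. Set
\[
s=\log k,\qquad T=\tfrac A4\log k,\qquad B=T+2s,\qquad q=100\,kB\,2^{-k}.
\]
Let $\nu=k^2\Delta^2$ under the first hypothesis and $\nu=2k\Delta$ under the second, which we call the linear case. In both cases $\nu\le2^kk^{2-2A}$. Since $A\ge8$, for large $k$ we have
\begin{equation}\label{e:small}
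\Delta q\le\nu q\le100\,Bk^{3-2A}\le k^{-3A/2}=e^{-6T}.
\end{equation}

\subsection{Hiding part of the update sequence}

For $j\ge0$, \emph{block} $j$ is the time interval $(jB,(j+1)B]$. We divide it into a first \emph{margin} of length $s$, a \emph{middle} of length $T$, and a last margin of length $s$. A vertex is a \emph{candidate} in block $j$ if it is not updated in the last margin. Reveal the updates of all vertices in all margins, and in each middle reveal the updates of the non-candidates.

\emph{Period} $j$ is the interval $(jB+s,(j+1)B+s]$. For $t$ in period $j$ put
\[
\hY_t(v)=\begin{cases}1&\text{if $v$ is a candidate in block $j$},\\ Y_{jB,t}(v)&\text{otherwise},\end{cases}
\]
and put $\hY_t\equiv1$ for $t\le s$. This process is determined by the revealed updates, and $\Phi_t(\sigma)\le\hY_t$ by \eqref{e:dominate}. A set of vertices is \emph{full} at time $t$ if $\hY_t\equiv1$ on it.

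\begin{lem}\label{l:full}
A given set of at least $k-1$ vertices is full at some time in period $j$ with probability at most $q$. This event depends only on the updates of those vertices in blocks $j$ and $j+1$.
\end{lem}

\begin{proof}
The second assertion is immediate from the definition of $\hY$. For the first we may assume that the set has exactly $k-1$ vertices. At a fixed time of the period the spins of $\hY$ are independent, and each equals $1$ with probability at most $e^{-s}+\frac12(1+e^{-s})=\frac12(1+3/k)$. The set can first become full only at the start of the period or at an update of one of its vertices. Ignoring the updated vertex, we obtain the bound $(1+kB)e^32^{2-k}\le q$.
\end{proof}

Call a candidate $v$ \emph{quiet} in block $j$ if no hyperedge containing $v$ is full at any time in the middle of that block. This is determined by the revealed updates of block $j$. Now also reveal, in each middle, the updates of the candidates that are not quiet. Let $\GG$ be the $\sigma$-field of everything revealed. Given $\GG$, the updates in the \emph{quiet middles} are independent marked Poisson processes.

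A hyperedge that blocks an update is full at that time. During a quiet middle of $v$, therefore, no hyperedge containing $v$ blocks any update. So the spin of $v$ affects nothing, and at the end it keeps its value with probability $e^{-T}$ and is otherwise a fresh fair bit.

Fix $t=MB$ with $M$ a positive integer. Given $\GG$, the dynamics up to time $t$ is thus a finite directed acyclic network of binary variables. It has three kinds of node.
\begin{itemize}
\item An initial spin, which has no parent.
\item A revealed update of a vertex $v$. If its mark is $0$ it has no parent. If its mark is $1$, its parents are the current nodes of the other vertices of the full hyperedges containing $v$. None of these vertices is inside a quiet middle at that time. The value of the node is a function of its parents.
\item A quiet middle of $v$. Its parent is the previous node of $v$, and its value is obtained through the channel just described.
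\end{itemize}
The state at time $t$ is the list of the last nodes of the vertices.

\subsection{Entropy and erasures}

Independently of everything else, \emph{erase} each quiet middle with probability $1-e^{-2T}$. Let $\Lambda'$ be the set of vertices whose initial node is joined to a last node by a directed path with no erased node.

We use the following inequality of Ahlswede and G\'acs~\cite{AG}; see also~\cite{PW}. If the channel $W$ keeps a bit with probability $\lambda$ and otherwise replaces it by a fair bit, then $\KL(\mu W\,\|\,\mu'W)\le\lambda^2\KL(\mu\,\|\,\mu')$ for all laws $\mu,\mu'$ on $\{0,1\}$. Here $\KL$ denotes relative entropy. The next proof follows~\cite{ES,PW}.

\begin{lem}\label{l:entropy}
For every $\sigma\in\Omega$, $\ \KL(P_t(\sigma,\cdot)\,\|\,\pi)\le D\,\E|\Lambda'|$.
\end{lem}

\begin{proof}
Condition on $\GG$, and run the network once from $\sigma$ and once from a sample of $\pi$. For a set $Z$ of nodes let $\HH(Z)$ be the relative entropy between the two joint laws of their values. By convexity, $\KL(P_t(\sigma,\cdot)\,\|\,\pi)\le\E\HH(Z_0)$, where $Z_0$ is the set of last nodes.

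Fix an order in which the initial nodes come first and parents precede children. Let $x$ be the last node of $Z$ in this order, and suppose it is not initial. Put $Z'=Z\setminus\{x\}$, and let $Z''$ be $Z'$ together with the parents of $x$. Under both laws, $x$ is obtained from its parents by the same channel, using noise independent of $Z''$. The chain rule and the data processing inequality, applied conditionally on $Z'$, give
\[
\HH(Z)\le\HH(Z')+\alpha\big(\HH(Z'')-\HH(Z')\big)=(1-\alpha)\HH(Z')+\alpha\HH(Z'').
\]
Here $\alpha=1$ for a revealed update, and $\alpha=e^{-2T}$ for a quiet middle by the inequality above. Each node is treated at most once when we iterate this from $Z_0$. We obtain $\HH(Z_0)\le\E[\HH(\Lambda')\mid\GG]$, where $\Lambda'$ is identified with a set of initial nodes. Finally $\HH(\Lambda')\le D|\Lambda'|$ by \eqref{e:energy}.
\end{proof}

\begin{lem}\label{l:erased}
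With $z=e^{2T}/4$, we have $\P(u\in\Lambda')\le Kz^{-M}$ for every $u\in V$.
\end{lem}

\begin{proof}
Say that $v$ \emph{crosses} a block if it has neither a revealed update nor an erased middle in it. This event depends only on the updates and erasures of that block. A vertex that crosses is a candidate. So it is either quiet and not erased, or it lies in a hyperedge that becomes full. By Lemma~\ref{l:full} and \eqref{e:small}, a crossing has probability at most
\[
e^{-2T}+\Delta q\le2e^{-2T}\equiv r,\qquad\text{where }zr=1/2.
\]

Consider a directed path that witnesses $u\in\Lambda'$. As in Lemma~\ref{l:reduce}, we sum over its part in $(0,s]$ at the cost of a factor $e^{Ds}$. The inserted updates lie in the first margin of block $0$. They leave Lemma~\ref{l:full} valid, and we will not use crossings of block $0$. It thus suffices to treat paths that start from a given vertex $w$ at time $s$.

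Each revealed update on such a path is entered through a full hyperedge $a_i$ during some period $j_i$. This gives a list of \emph{cells} $(a_i,j_i)$, $1\le i\le N$, with $j_1\le\dots\le j_N\le M-1$. The vertex $w\in a_1$ crosses blocks $1,\dots,j_1-1$. Some vertex of $a_i\cap a_{i+1}$ crosses blocks $j_i+2,\dots,j_{i+1}-1$, and some vertex of $a_N$ crosses blocks $j_N+2,\dots,M-1$. The case $N=0$ has probability at most $r^{M-1}$, so assume $N\ge1$.

Two cells \emph{touch} if their hyperedges meet and their periods differ by at most $1$. We keep some of the cells, starting with the first. Having kept $(a,j)$, let $(a^*,j^*)$ be the last cell of the list that touches it, possibly $(a,j)$ itself. Then $j^*\in\{j,j+1\}$.
\begin{enumerate}[(i)]
\item In the linear case, if $a^*\ne a$, keep $(a^*,j^*)$. For this cell we record only that the $k-1$ vertices of $a^*\setminus a$ become full.
\item Otherwise, if $(a^*,j^*)$ has a successor $(a',j')$, keep the successor. Record also a vertex of $a^*\cap a'$ that crosses blocks $j+3,\dots,j'-1$.
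\item Otherwise stop, and record a vertex of $a^*$ that crosses blocks $j+3,\dots,M-1$.
\end{enumerate}
For a kept cell not obtained by (i), we record that its hyperedge becomes full in its period. We also record the initial crossings by $w$.

Two kept cells can touch only if they are consecutive and related by (i), and then their recorded vertex sets are disjoint. The recorded crossings lie in distinct blocks, none of which is block $j$ or $j+1$ for a kept cell $(a,j)$. By Lemma~\ref{l:full}, all the events of a given record are therefore independent.

Suppose the period increases by $d\ge0$ from one kept cell to the next. In general there are at most $kD$ choices of the recorded vertex and then $\Delta$ choices of the next hyperedge. In the linear case each of (i) and (ii) offers at most $k\Delta$ choices. So there are at most $\nu$ choices, each of probability at most $qr^{(d-3)_+}$. By \eqref{e:small},
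\[
\sum_{d\ge0}\nu q\,r^{(d-3)_+}z^d\le5\nu qz^3\le\frac5{64}.
\]
The first cell contributes at most $\sum_{j\ge0}\Delta\,r^{(j-1)_+}z^j\le K$. The ending after a kept cell in period $j$ contributes at most $kD\,r^{(M-j-3)_+}z^{M-j}\le K$. The exponents of $z$ along a record add up to $M$. Summing over the number of kept cells shows that $z^M$ times the probability of a path is at most $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:location}}

By Lemmas~\ref{l:entropy} and~\ref{l:erased} and Pinsker's inequality, $d_\sigma(MB)^2\le Knz^{-M}$ for every $\sigma$. Hence $d_\sigma(t)\le1/(8C_0)$ at some time $t\le(B/\log z)\log n+K$. For large $k$,
\[
\frac B{\log z}=\frac{(A/4+2)\log k}{(A/2)\log k-\log4}\le\frac12+\frac5A .
\]
Lemma~\ref{l:discrete}(a) with $\epsilon=1/4$ gives $\tmix\le(\frac12+\frac5A)\,n\log n+Kn$.\qed

\begin{thebibliography}{99}

\bibitem{Ach} D.~Achlioptas. A sampling Lov\'asz local lemma. arXiv:2609.18712, 2026.

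\bibitem{AG} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BGGGS} I.~Bez\'akov\'a, A.~Galanis, L.~A. Goldberg, H.~Guo and D.~\v{S}tefankovi\v{c}. Approximation via correlation decay when strong spatial mixing fails. \emph{SIAM J. Comput.} 48, 2019.

\bibitem{BDK} M.~Bordewich, M.~Dyer and M.~Karpinski. Stopping times, metrics and approximate counting. In \emph{Proc. ICALP}, 2006.

\bibitem{CSC} G.-Y. Chen and L.~Saloff-Coste. Comparison of cutoffs between lazy walks and Markovian semigroups. \emph{J. Appl. Probab.} 50, 2013.

\bibitem{ES} W.~Evans and L.~Schulman. Signal propagation and noisy circuits. \emph{IEEE Trans. Inform. Theory} 45, 1999.

\bibitem{HS} T.~Hayes and A.~Sinclair. A general lower bound for mixing of single-site dynamics on graphs. \emph{Ann. Appl. Probab.} 17, 2007.

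\bibitem{HSZ} J.~Hermon, A.~Sly and Y.~Zhang. Rapid mixing of hypergraph independent sets. \emph{Random Structures Algorithms} 54, 2019. arXiv:1610.07999.

\bibitem{JMP} V.~Jain, C.~Mizgerd and H.~T. Pham. A general counting and sampling Lov\'asz local lemma. arXiv:2609.23671, 2026.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LWYZZ} H.~Liu, C.~Wang, Y.~Yin, Y.~Zhang and C.~Zhou. A counting and sampling Lov\'asz local lemma. arXiv:2608.08616, 2026.

\bibitem{LS13} E.~Lubetzky and A.~Sly. Cutoff for the Ising model on the lattice. \emph{Invent. Math.} 191, 2013.

\bibitem{LS17} E.~Lubetzky and A.~Sly. Universality of cutoff for the Ising model. \emph{Ann. Probab.} 45, 2017.

\bibitem{PS25} F.~Pedrotti and J.~Salez. A new cutoff criterion for non-negatively curved chains. arXiv:2501.13079, 2025.

\bibitem{PS26} F.~Pedrotti and J.~Salez. The local product condition implies cutoff. arXiv:2607.05345, 2026.

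\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.

\bibitem{QW} G.~Qiu and J.~Wang. Inapproximability of counting independent sets in linear hypergraphs. arXiv:2212.03072, 2022.

\bibitem{QWZ} G.~Qiu, Y.~Wang and C.~Zhang. A perfect sampler for hypergraph independent sets. arXiv:2205.02050, 2022.

\bibitem{YS} S.~Yang and A.~Sly. Information percolation and cutoff for Potts Glauber dynamics. arXiv:2608.26259, 2026.

\end{thebibliography}
\end{document}
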